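# The sharp range of $L^p$ convergence for neural network solutions of the Vlasov–Poisson–Fokker–Planck system with specular reflection in dimensions one to three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic question about any neural network solver is whether a small residual forces a small error. Lee, Jang and Hwang proposed a least-squares loss for the Vlasov–Poisson–Fokker–Planck (VPFP) system on an interval with specular reflection, and stated that it controls the $L^2$ error. We study its direct extension to smooth bounded domains of dimension $d\le3$. As in their work, a classical solution is given, the velocities are truncated, and the error is assumed small at the velocity cutoff. We prove that the loss controls the error in $L^\infty_tL^p_{x,v}$ if and only if $p\le 2,\ 7/4,\ 3/2$ for $d=1,2,3$, respectively. Above these exponents we construct positive networks, with no bound on their width, whose loss tends to zero while their error tends to infinity. In particular, $L^2$ convergence fails on every such domain in dimensions two and three. For classical trial functions whose potential satisfies the Neumann condition exactly, the sharp exponents are $2,\ 2,\ 42/23$.

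## 1. Introduction

### 1.1. Motivation: from an interval to a domain

Lee, Jang and Hwang [1] reproduce with neural networks the diffusion limit from the VPFP system to the Poisson–Nernst–Planck system. The kinetic side of their diagram rests on [1, Theorem 4.6], which bounds the $L^\infty_tL^2_{x,v}$ error by the loss on an interval. They conclude with the expectation that the approach applies to general domains in higher dimensions. We determine how much of the convergence theorem survives there.

The delicate point is that a network satisfies the reflection law only approximately. Let $g$ be the error. In the September 2020 version of [1], the lower bound for the wall term in the energy estimate contains $\int_{\gamma^+}g^2-2\int_{\gamma^+}g^2$. This is evaluated there as $3\int_{\gamma^+}g^2$ and discarded, whereas it is negative. We show that the step can be repaired on an interval, and that the $L^2$ conclusion is false in dimensions two and three.

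### 1.2. Main results, difficulties and strategy

Fix a nonnegative classical solution on a smooth bounded domain, and truncate the velocities. The table gives the largest $p$ for which a vanishing loss, together with a vanishing error at the velocity cutoff, implies convergence in $L^\infty_tL^p_{x,v}$.

| | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| $p_d$: both boundary conditions penalized, as in [1] | $2$ | $7/4$ | $3/2$ |
| $p_d^0$: Neumann condition exact, reflection penalized | $2$ | $2$ | $42/23$ |

Theorem 3.1 proves convergence at these exponents, with the optimal rate $Loss^{1/2}$. Theorem 4.1 gives networks that diverge for every $p>p_d$. For $d=3$ they diverge at every positive time, and so do their macroscopic densities. Theorem 5.1 shows that the second row is sharp among classical trial functions.

The counterexamples exploit the fact that for $d\ge2$ the loss does not bound the electric field pointwise. We place a weak attracting charge just behind the wall. It creates a narrow well in which particles bounce a large number $N$ of times. A relative defect of order $1/N$ at each bounce then suffices to build up a dense cloud. The cloud's own field cannot be neglected when $d=3$, so we construct the well self-consistently.

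The convergence proof must limit this amplification. We reduce it to a bound on the total force acting on $|g|^{2p-2}$. Hölder's inequality suffices for $p_1$ and $p_3$. For the other cases we apply Serre's compensated integrability [2] to each level set of $g$ and combine it with the velocity dissipation.

### 1.3. The system and its boundary conditions

Let $\Omega\subset\mathbb R^d$, $d\in\{1,2,3\}$, be bounded, connected and smooth, with outer normal $n$. Set
$$V=\{|v|<10\},\qquad Q=(0,T)\times\Omega\times V,\qquad \Sigma=(0,T)\times\partial\Omega\times V.$$
Let $\Sigma_-$ be the part of $\Sigma$ where $v\cdot n<0$, and let $Rv=v-2(v\cdot n)n$. For a field $F(t,x)$ write
$$P_Ff=\partial_tf+v\cdot\nabla_xf+F\cdot\nabla_vf-\nabla_v\cdot(vf+\nabla_vf).$$
The VPFP system with background charge $h(t,x)$ is
$$P_Ef=0,\qquad E=-\nabla\Phi,\qquad -\Delta\Phi=\int_Vf\,dv-h,\tag{1.1}$$
with $f=f\circ R$ and $\partial_n\Phi=0$ on the wall.

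A solution for $v\in\mathbb R^d$ with background $h_0$ solves (1.1) with $h=h_0-\int_{|v|>10}f\,dv$. Using $h_0$ in the loss changes $Loss^{1/2}$ by at most the $L^2$ norm of this tail. We take Knudsen number $\varepsilon=1$, as in [1, Section 4]. Any fixed $\varepsilon$ reduces to this case on setting $t=\varepsilon^2t'$, $x=\varepsilon x'$ and multiplying $f$ and $h$ by $\varepsilon^2$.

### 1.4. Earlier results on losses and traces

Residual-to-error estimates for kinetic networks appear in [3] for the linear Fokker–Planck equation on an interval, and in [4] for the Boltzmann equation near equilibrium on a torus.

Several failures of $L^2$ losses are known. They occur for high-dimensional Hamilton–Jacobi–Bellman equations [5], and for transport equations as the Knudsen number vanishes [6, 7]. For elliptic problems, an $L^2$ boundary penalty weakens the norm that the loss controls [8]. The closest counterexamples are those of Ko, Son, Cho and Lee [9] for the BGK model. They use very large velocities and are removed by a velocity weight. Ours have fixed Knudsen number and bounded velocities, and they persist under any fixed bounded weights in the loss.

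Trace estimates with weight $(v\cdot n)^2$ are classical; see [10, 11]. Our one-dimensional estimate is a routine application of that technique. Niebel and Valentini [12] established the sharp trace theory for the kinetic energy space, in which the transport derivative lies in $L^2H^{-1}_v$. For $d\ge2$ the loss does not control the force term in that space.

Serre applied compensated integrability to kinetic moment tensors in [2, 13]. Building self-consistent states from functions of the energy goes back at least to [14]. To our knowledge, the thresholds $7/4$, $3/2$ and $42/23$ and the corresponding counterexamples are new.

### 1.5. Outline

Section 2 defines the networks and the loss. Part I (Section 3) proves convergence. Part II (Section 4) constructs the divergent networks. Part III (Section 5) gives the counterexample with an exact Neumann condition.

## 2. Methodology: networks and loss functions

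Call $(\tilde f,\tilde\Phi)$ *admissible* if $\tilde f,\partial_t\tilde f,\nabla_x\tilde f,\nabla_v\tilde f,\nabla_v^2\tilde f$ are continuous near $\overline Q$ and $\tilde\Phi$ is $C^2$ near $[0,T]\times\overline\Omega$.

**Standing assumption.** An admissible solution $(f,\Phi)$ of (1.1) and its boundary conditions is given, with $f\ge0$.

One example is $f=e^{-|v|^2/2}$, $\Phi=0$, with constant $h$. Constants $c,C>0$ depend only on $\Omega$, $T$ and $(f,\Phi)$.

For an admissible pair put
$$F=-\nabla\tilde\Phi,\qquad g=\tilde f-f,\qquad\phi=\tilde\Phi-\Phi,\qquad b=g-g\circ R\quad\text{on }\Sigma.$$
The loss of [1, Section 4.1], written in dimension $d$ and with the background charge included, is
$$\begin{aligned}Loss={}&\|P_F\tilde f\|^2_{L^2(Q)}+\Big\|\Delta\tilde\Phi+\int_V\tilde f\,dv-h\Big\|^2_{L^2((0,T)\times\Omega)}\\&+\|g(0)\|_{L^2}^2+\|\nabla\phi(0)\|_{L^2}^2\\&+\|\tilde f-\tilde f\circ R\|^2_{L^2(\Sigma_-)}+\|F\cdot n\|^2_{L^2((0,T)\times\partial\Omega)}.\end{aligned}$$
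All measures are unweighted. The Poisson residual equals $\Delta\phi+\int_Vg\,dv$, and the reflection residual equals $b$. As in [1], the error at the velocity cutoff is a separate quantity. We set
$$\epsilon=\sup_{t,\,x,\,|v|=10}\big(|g|+|\nabla_vg|\big),\qquad\delta=Loss^{1/2}+\epsilon .$$

A *network pair* has the form $\tilde f=\log(1+e^{\mathcal N_1(t,x,v)})$, $\tilde\Phi=\mathcal N_2(t,x)$, where $\mathcal N_1,\mathcal N_2$ are $\tanh$ networks with one hidden layer. The positive Softplus output is the one used in [1].

**Lemma 2.1.** *An admissible pair with $\tilde f\ge0$ is a uniform limit of network pairs, together with all derivatives that occur in $\delta$.*

*Proof.* By Li's theorem [15, Theorem 2.1], one-hidden-layer $\tanh$ networks approximate any smooth function in $C^2$ on a compact set. Apply it to mollifications of $\tilde\Phi$ and of $\log(e^{\tilde f+\eta}-1)$, and let $\eta\downarrow0$. ∎

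## 3. Part I. On convergence up to the critical exponent

Put $d^*=2d/(d-1)$, with $d^*=\infty$ for $d=1$.

**Theorem 3.1.** *Under the standing assumption, there are $\delta_0,C>0$ such that every admissible pair with $\delta\le\delta_0$ satisfies*
$$\sup_{0\le t\le T}\|g(t)\|_{L^{p_d}(\Omega\times V)}+\|F-E\|_{L^2_tL^{d^*}_x}\le C\delta .$$
*If $\partial_n\tilde\Phi=0$, the same holds with $p_d^0$ in place of $p_d$.*

The power of $\delta$ is optimal: take $\phi=0$ and let $g$ be a small multiple of a fixed bump function.

Throughout this section $p$ denotes the exponent in question, and $q=2p-2\in[1,p]$. All time integrals run over $(0,\tau)$, where $\tau\le T$.

### 3.1. Balance laws

The error solves $P_Fg=S$, where $S=P_F\tilde f+\nabla\phi\cdot\nabla_vf$. For an even convex $\beta\in C^2(\mathbb R)$ with $\beta(0)=0$, define
$$m[\beta]=\int\beta(g(0))+\int_Q|\beta'(g)|(|S|+|g|)+\int_\Sigma|v\cdot n||\beta'(g)||b|+(1+\|F\|_{L^1_{t,x}})\,\epsilon\beta'(\epsilon),$$
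$$I[\beta]=\int_Q|F|\beta(g),\qquad \mathsf A[\beta](t,x)=\int_V(1,v)\otimes(1,v)\,\beta(g)\,dv .$$

We use the following case of [2, Theorem 2.3]. If $\mathsf A$ is a bounded, compactly supported, symmetric positive semidefinite matrix field on $\mathbb R^{1+d}$ whose row-wise divergence is a finite measure, then
$$\int(\det\mathsf A)^{1/d}\le C\|\operatorname{Div}\mathsf A\|_{\mathcal M}^{1+1/d}.\tag{3.1}$$

**Lemma 3.2.** *With $m=m[\beta]$, $I=I[\beta]$ and $\mathsf A=\mathsf A[\beta]$,*
$$\sup_{t\le\tau}\int\beta(g(t))+\int_Q\beta''(g)|\nabla_vg|^2\le Cm,\tag{3.2}$$
$$\int_\Sigma(v\cdot n)^2\beta(g)\le C(m+I),\tag{3.3}$$
$$\int_0^\tau\!\!\int_\Omega(\det\mathsf A)^{1/d}\le Cm^{1/d}(m+I).\tag{3.4}$$

*Proof.* Writing $\beta$ for $\beta(g)$, we have
$$\partial_t\beta+v\cdot\nabla_x\beta+\nabla_v\cdot\big((F-v)\beta-\nabla_v\beta\big)+\beta''|\nabla_vg|^2=\beta'S+d(g\beta'-\beta).\tag{3.5}$$
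Since $0\le\beta\le g\beta'$, the right side has $L^1$ norm at most $Cm$. So does the flux through $|v|=10$.

At a point of the wall, let $\psi(v)$ be bounded with $\psi\circ R=\psi$. Pair $v$ with $Rv$ and use $|\beta(z)-\beta(z')|\le(|\beta'(z)|+|\beta'(z')|)|z-z'|$. This gives
$$\Big|\int_V(v\cdot n)\psi\beta\,dv\Big|\le\|\psi\|_\infty\int_V|v\cdot n||\beta'||b|\,dv.\tag{3.6}$$
Integrating (3.5) and taking $\psi=1$ proves (3.2).

Next integrate (3.5) over $V$ against $1,v_1,\dots,v_d$, and use (3.2). In $(0,\tau)\times\Omega$ we obtain
$$\|(\operatorname{Div}\mathsf A)_0\|_{L^1}\le Cm,\qquad\|(\operatorname{Div}\mathsf A)_i\|_{L^1}\le C(m+I)\quad(1\le i\le d).\tag{3.7}$$
Extend $n$ smoothly to $\overline\Omega$ and integrate $\sum_{i\ge1}n_i(\operatorname{Div}\mathsf A)_i$ by parts. The wall term is the left side of (3.3). The other terms produced are at most $Cm$ by (3.2). This proves (3.3).

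Now extend $\mathsf A$ by zero. Its divergence gains measures at $t=0$ and $t=\tau$, of mass at most $Cm$. It also gains a measure on the wall, with density $-\int_V(1,v)(v\cdot n)\beta\,dv$. The zeroth and tangential components of this density are controlled by (3.6), and the normal component by (3.3). Hence (3.7) holds for the total masses on $\mathbb R^{1+d}$.

Apply (3.1) to $\Lambda\mathsf A(\Lambda^{-1}\cdot)\Lambda$, where $\Lambda=\operatorname{diag}(\nu,1,\dots,1)$. The result is
$$\int(\det\mathsf A)^{1/d}\le C\nu^{-1/d}(\nu m+m+I)^{1+1/d}.$$
The choice $\nu=(m+I)/m$ proves (3.4). If $m=0$, then $\mathsf A=0$ and there is nothing to prove. ∎

For $1\le k\le2$, define $m_k$ and $I_k$ by replacing $\beta(z)$ with $|z|^k$ and $|\beta'(z)|$ with $|z|^{k-1}$, where $|z|^0=1$. Take $\beta(z)=(z^2+\eta^2)^{k/2}-\eta^k$ and let $\eta\downarrow0$. Lemma 3.2 gives
$$\sup_{t\le\tau}\|g(t)\|_p^p+\big\|\nabla_v|g|^{p/2}\big\|_{L^2}^2\le Cm_p,\qquad \mathcal T:=\int_\Sigma(v\cdot n)^2|g|^q\le C(m_q+I_q).\tag{3.8}$$

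### 3.2. Reduction to the force term

Set
$$Z(\tau)=\delta+\sup_{t\le\tau}\|g(t)\|_p+\big\|\nabla_v|g|^{p/2}\big\|_{L^2}^{2/p},\qquad J=Z^q+I_q .$$
The function $Z$ is finite, continuous and nondecreasing, and $Z(0)\le C\delta$. We work at a time $\tau$ with $Z(\tau)\le1$.

We first record the elliptic estimate
$$\|\nabla\phi\|_{L^{d^*}}\le C\big(\|\Delta\phi\|_{L^{2d/(d+1)}}+\|\partial_n\phi\|_{L^2(\partial\Omega)}\big).$$
For $d=1$ it follows by integration. For $d=2,3$ use the inequality of Simader and Sohr [16]: on a smooth bounded domain and for $1<r<\infty$,
$$\|\nabla\phi\|_r\le C_r\sup\Big\{\int\nabla\phi\cdot\nabla\psi:\ \|\nabla\psi\|_{r'}\le1\Big\}.$$
Take $r=d^*$ and $\psi$ of mean zero, and integrate by parts. The estimate follows because $W^{1,2d/(d+1)}(\Omega)$ embeds in $L^{d^*}(\Omega)$ and has traces in $L^2(\partial\Omega)$.

Since $2d/(d+1)\le p\le2\le d^*$, there is a function $\varrho(t)$ with $\|\varrho\|_{L^2}\le C\delta$ such that
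$$\|\nabla\phi(t)\|_{d^*}+\|S(t)\|_p\le C\|g(t)\|_p+\varrho(t).\tag{3.9}$$
In particular $\|F\|_{L^2_tL^{d^*}_x}\le C$. Hölder's inequality now yields
$$m_p\le C\delta Z^{p-1}+C\int_0^\tau Z(t)^p\,dt+C\|b\|_{L^2}\mathcal T^{1/2},\qquad m_q\le CZ^q+C\delta\,\mathcal T^{1-1/q}.\tag{3.10}$$
For the last term, when $q>1$, we used $|v\cdot n|^{q'}\le C(v\cdot n)^2$.

By (3.8), Young's inequality and $Z^{p-1}\le J^{1/2}$, it follows that
$$\mathcal T+m_q\le CJ,\qquad m_p\le CZJ^{1/2}.\tag{3.11}$$

### 3.3. The estimate of the force term

**Lemma 3.3.** *If $Z(\tau)\le1$, then $J\le CZ^q$.*

*Proof.* If $d=1$, then $q=2$ and $I_q\le\|F\|_{L^1_tL^\infty_x}Z^2$. If $d=3$ and $p=3/2$, then $q=1$ and $I_q\le C\|F\|_{L^1_tL^3_x}Z$.

It remains to treat $(d,p)=(2,7/4)$, $(2,2)$ and $(3,42/23)$. In the last two cases $\partial_n\phi=0$, and in all three $q>1$.

*Step 1: level sets.* Fix a smooth even convex function $\beta_*$ that vanishes on $[-\frac12,\frac12]$, with $\beta_*(1)>0$ and $|\beta_*'|\le1$. For $\lambda\in2^{\mathbb Z}$ put
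$$\beta_\lambda(z)=\lambda\beta_*(z/\lambda),\qquad\mu_\lambda(t,x)=|\{v\in V:|g|>\lambda\}|.$$
We have $|\beta_\lambda'(z)|\le\mathbf 1_{\lambda\le2|z|}$ and $\beta_\lambda(z)\le|z|\mathbf 1_{\lambda\le2|z|}$. Summing geometric series and using (3.11), we get
$$\sum_\lambda\lambda^{p-1}m[\beta_\lambda]\le CZJ^{1/2},\qquad\sum_\lambda\lambda^{q-1}\big(m[\beta_\lambda]+I[\beta_\lambda]\big)\le CJ.$$

Every measurable $K\subset V$ satisfies
$$\det\int_K(1,v)\otimes(1,v)\,dv\ge c|K|^{d+3}.$$
Indeed, both sides are invariant under volume-preserving affine maps, so we may assume $\int_Kv=0$ and $\int_Kv\otimes v=a\,\mathrm{Id}$. The determinant is then $|K|a^d$, and $da=\int_K|v|^2\ge c|K|^{1+2/d}$.

It follows that $\det\mathsf A[\beta_\lambda]\ge c\lambda^{d+1}\mu_\lambda^{d+3}$. Multiply (3.4) for $\beta_\lambda$ by $\lambda^{(p-1)/d+q-1}$ and sum. We obtain
$$W:=\sum_\lambda\lambda^{q+p/d}\mu_\lambda^{1+3/d},\qquad\|W\|_{L^1_{t,x}}\le CZ^{1/d}J^{1+1/(2d)}.\tag{3.12}$$

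*Step 2: interpolation in velocity.* Let
$$M=\int_V|g|^p\,dv,\qquad D=M+\int_V\big|\nabla_v|g|^{p/2}\big|^2dv.$$
Then $\|M\|_{L^\infty_tL^1_x}+\|D\|_{L^1_{t,x}}\le CZ^p$.

Chebyshev's inequality gives $\mu_\lambda\le M\lambda^{-p}$. For $d=2$, Ladyzhenskaya's inequality applied to $|g|^{p/2}$ gives $\mu_\lambda\le CMD\lambda^{-2p}$. For $d=3$, Sobolev's inequality gives $\mu_\lambda\le CD^3\lambda^{-3p}$.

We also use an elementary fact. If $\mu_\lambda\le\min(a_0\lambda^{-k_0},a_1\lambda^{-k_1})$, where $k_0<q<k_1$ and $q=\theta k_0+(1-\theta)k_1$, then
$$\int_V|g|^q\,dv\le C\sum_\lambda\lambda^q\mu_\lambda\le Ca_0^\theta a_1^{1-\theta}.$$
This follows by splitting the sum where the two bounds agree.

In the table below, the first bound on $\mu_\lambda$ comes from the definition of $W$. The second is a weighted geometric mean of the bounds in terms of $M$ and $D$. Constants are omitted.

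| $(d,p,q)$ | first bound | second bound | $\theta$ | bound on $\int_V\lvert g\rvert^q$ | $r$ | $\gamma$ |
|---|---|---|---|---|---|---|
| $(2,\frac74,\frac32)$ | $W^{2/5}\lambda^{-19/20}$ | $MD^{4/5}\lambda^{-63/20}$ | $\frac34$ | $W^{3/10}D^{1/5}M^{1/4}$ | $4$ | $\frac38$ |
| $(2,2,2)$ | $W^{2/5}\lambda^{-6/5}$ | $MD^{2/3}\lambda^{-10/3}$ | $\frac58$ | $W^{1/4}D^{1/4}M^{3/8}$ | $8$ | $\frac5{16}$ |
| $(3,\frac{42}{23},\frac{38}{23})$ | $W^{1/2}\lambda^{-26/23}$ | $M^{5/6}D^{1/2}\lambda^{-56/23}$ | $\frac35$ | $W^{3/10}D^{1/5}M^{1/3}$ | $6$ | $\frac7{20}$ |

In the fifth column, the powers of $W$ and $D$ add up to $\frac12$, and the power of $M$ is $\frac12-\frac1r$. Hölder's inequality in $x$ and then in $t$, together with (3.12), gives
$$I_q\le C\|F\|_{L^2_tL^r_x}\,Z^{q(1-\gamma)}J^\gamma.\tag{3.13}$$

*Step 3: the field.* We claim that $\|F\|_{L^2_tL^r_x}\le C$. In the first row this is (3.9).

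In the other rows, regularity for the homogeneous Neumann problem gives $\|\nabla\phi\|_{H^1}\le C\|\Delta\phi\|_{L^2}$. Therefore
$$\|F\|_{L^2_tL^r_x}\le C+C\Big\|\int_Vg\,dv\Big\|_{L^2_{t,x}}.$$
This proves the claim in the second row, where $p=2$.

In the third row, $26/23>1$ implies
$$\int_V|g|\,dv\le C+C\sum_{\lambda\ge1}\lambda\mu_\lambda\le C+CW^{1/2}.$$
So $\|F\|_{L^2_tL^6_x}\le C(1+J^{7/12})$ by (3.12), and (3.13) gives $J\le1+C(1+J^{7/12})J^{7/20}$. Since $\frac7{12}+\frac7{20}<1$, we get $J\le C$, and the claim follows.

Thus $J\le Z^q+CZ^{q(1-\gamma)}J^\gamma$ in every row. Young's inequality completes the proof. ∎

*Proof of Theorem 3.1.* While $Z(\tau)\le1$, Lemma 3.3 and (3.11) give $\mathcal T^{1/2}\le CZ^{p-1}$. By (3.8), (3.10) and Young's inequality,
$$Z(\tau)^p\le C\delta^p+C\int_0^\tau Z(t)^p\,dt .$$
Grönwall's inequality gives $Z(\tau)\le C\delta$. If $\delta_0$ is small, continuity extends this bound to $\tau=T$. The estimate of the field follows from (3.9). ∎

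**Remark 3.4.** If $b=0$, the trace drops out of the first inequality in (3.10). The Grönwall argument then works with $p=2$ for every $d\le3$. So the failure in $L^2$ requires a defect in the reflection law.

## 4. Part II. On divergence above the critical exponent

**Theorem 4.1.** *Under the standing assumption, there is a sequence of network pairs with $\delta\to0$ whose errors $g_j$ satisfy*
$$\sup_{0\le t\le T}\|g_j(t)\|_{L^p(\Omega\times V)}\to\infty\qquad\text{for every }p>p_d .$$
*For $d=2,3$ one also has $g_j(0)\to0$ uniformly. For $d=2$ the divergence occurs at $t=T$. For $d=3$ it occurs at every $t\in(0,T]$, and $\|\int_Vg_j(t)\,dv\|_{L^p(\Omega)}\to\infty$ as well.*

By Lemma 2.1 it suffices to construct admissible pairs with $g\ge0$.

### 4.1. Exponents above two

Let $U\ge0$ solve $\partial_tU+v\cdot\nabla_xU=\Delta_vU$ on $\mathbb R^{2d}$ with datum $0\le U_0\in C_c^\infty$. Take $\phi=0$ and $g=\zeta U$, where $0\le\zeta\in C_c^\infty(\Omega\times V)$ is fixed and equals $1$ on a ball.

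Then $P_Eg$ is a combination of $U$ and $\nabla_vU$ with bounded coefficients. The energy identity for $U$ gives $\delta\le C\|U_0\|_2$. Choose data supported in the ball with $\|U_0\|_2\to0$ and $\|U_0\|_p\to\infty$ for all $p>2$. This works in every dimension and proves the case $d=1$.

From now on $d\in\{2,3\}$.

### 4.2. Scales

Choose coordinates so that $0\in\partial\Omega$ and the inner normal there is $e_d$. The parameters are a small speed $u$, a length $\ell\le u^4$, an amplitude $A$ and a duration $T_0\in[2u^2,T]$. All constants are independent of them. Put
$$s=\frac{t-T+T_0}{u^2},\qquad y=\frac x\ell,\qquad\xi=\frac vu,\qquad N=\frac{u^3}\ell\ge\frac1u,\qquad\Omega_\ell=\ell^{-1}\Omega .$$
Fix $\alpha\in C^\infty(\mathbb R;[0,1])$ with $\alpha=0$ on $(-\infty,1]$ and $\alpha=1$ on $[2,\infty)$. We take
$$\phi=u^2\alpha(s+1)\Psi(s,y),\qquad g=A\,\mathcal G(s,y,\xi),\qquad\mathcal G=w^2\Big(w^2+\frac\sigma N\Big)^2\ge0.\tag{4.1}$$
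The profile $w$ will contain the factor $\alpha(s)$. Hence $\alpha(s+1)=1$ on the support of $g$, and $g$ and $\phi$ vanish at $t=0$.

A change of variables gives
$$P_Fg=Au^{-2}(N\mathcal X+L)\mathcal G+Au^{-1}\big(E(t,x)-E(t,0)\big)\cdot\nabla_\xi\mathcal G,\tag{4.2}$$
where
$$\mathcal X=\xi\cdot\nabla_y-\nabla_y\Psi\cdot\nabla_\xi,\qquad L=\partial_s-\Delta_\xi+\big(uE(t,0)-u^2\xi\big)\cdot\nabla_\xi-du^2 .$$
Moreover $L(w^6)=w^4k$, with $k=6wLw-30|\nabla_\xi w|^2+5du^2w^2$.

We will arrange that, on the support of $w$ over $\overline\Omega_\ell$,
$$\mathcal Xw=0,\qquad\mathcal X\sigma=-k/2.\tag{4.3}$$
The terms of order $N$ and of order $1$ then cancel, leaving
$$(N\mathcal X+L)\mathcal G=N^{-1}\big(2L(w^4\sigma)-w^2\sigma k\big)+N^{-2}L(w^2\sigma^2).\tag{4.4}$$

### 4.3. The self-consistent well

For small $\ell$, the set $\overline\Omega_\ell$ misses the open ball $B(-2e_d,2)$. Hence $|y+e_d|^2\ge1+|y|^2/2$ on $\overline\Omega_\ell$.

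The function
$$\Psi^0(y)=\int_1^{|y+e_d|}r^{1-d}\,dr$$
is the potential of an attracting charge at $-e_d$. It is harmonic near $\overline\Omega_\ell$, nonnegative on $\overline\Omega_\ell$, and zero at the origin. There is a fixed $\theta\in(0,\frac14)$ such that $\Psi^0\ge3\theta$ on $\overline\Omega_\ell\setminus B_{1/4}$. Also $\partial_d\Psi^0\ge c$ on $\overline B_{1/2}$.

Fix a radial $\omega\in C_c^\infty(B_{1/2};[0,1])$ equal to $1$ on $B_{1/3}$. Fix a smooth $\chi$ equal to $1$ on $(-\infty,\theta/2]$ and to $0$ on $[\theta,\infty)$. Let $\Theta(z)=\int_{\mathbb R^d}\chi(|\xi|^2/2+z)^6d\xi$, and let $\Gamma$ be the fundamental solution of $-\Delta$. Consider the equation
$$\Psi^\kappa=\Psi^0+\kappa\,\Gamma*\big(\omega^6\Theta(\Psi^\kappa)\big).\tag{4.5}$$

The map $\psi\mapsto\Gamma*(\omega^6\Theta(\psi))$ is smooth from $C^4(\overline B_{1/2})$ to itself, since $\Theta$ is smooth and $\Gamma$ is locally integrable. The implicit function theorem gives a smooth curve of solutions for $|\kappa|\le\kappa_0$. After decreasing $\kappa_0$, we have
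$$|\Psi^\kappa-\Psi^0|\le\theta/4,\qquad\partial_d\Psi^\kappa\ge c\qquad\text{on }\overline B_{1/2}.$$
Formula (4.5) extends $\Psi^\kappa$ to $\mathbb R^d\setminus\{-e_d\}$, and
$$|\nabla\Psi^\kappa(y)|\le C(1+|y|)^{1-d}\qquad\text{on }\overline\Omega_\ell.\tag{4.6}$$

Assume that $\kappa:=Au^{d-2}\ell^2\le\kappa_0$, and set
$$\Psi(s,\cdot)=\Psi^{\kappa\alpha(s)^6},\qquad w=\alpha(s)\,\omega(y)\,\chi\big(\tfrac12|\xi|^2+\Psi(s,y)\big).$$
Over $\overline\Omega_\ell$, the support of $w$ lies in $\{|y|<\frac14,\ |\xi|<1\}$. There $\omega=1$, so $w$ is a function of $s$ and the energy, and $\mathcal Xw=0$. By (4.5),
$$-\Delta\phi=Au^d\int w^6\,d\xi\qquad\text{in }\Omega.\tag{4.7}$$

### 4.4. The corrector

For fixed $s$, let $Y_r$ be the flow of
$$\dot y=\xi,\qquad\dot\xi=-\omega\nabla_y\Psi-(1-\omega)e_d .$$
It is complete, and its generator equals $\mathcal X$ for $|y|<\frac13$.

Since $\dot\xi_d\le-c$, the orbit of any point $(y,\xi)$ meets $\{\xi_d=0\}$ exactly once. It does so transversally, at a time $\vartheta$ with $|\vartheta|\le|\xi_d|/c$. Define
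$$\sigma(s,y,\xi)=\frac12\int_0^{\vartheta}k\big(s,Y_r(y,\xi)\big)\,dr.\tag{4.8}$$
Then (4.3) holds. There is no solvability condition, because $\sigma$ is not required to obey the reflection law.

The flow and $\vartheta$ are bounded in $C^2$ on bounded sets of $(y,\xi)$, uniformly in $s$ and including derivatives in $s$. Also $k=k_0+u\sum_iE_i(t,0)k_i$, where $k_0,\dots,k_d$ are bounded in $C^2$ and $E(\cdot,0)$ is $C^1$. Therefore $\sigma$, $\partial_s\sigma$, $\nabla_y\sigma$, $\nabla_\xi\sigma$ and $\nabla_\xi^2\sigma$ are continuous, and they are uniformly bounded on the support of $w$. The pair $(f+g,\Phi+\phi)$ is admissible and has $\epsilon=0$.

### 4.5. The loss and the error

The support of $g$ has measure at most $CT_0\ell^du^d$ in $Q$ and at most $CT_0\ell^{d-1}u^d$ in $\Sigma$. We estimate the residuals in turn.

- *Kinetic equation.* We have $P_F\tilde f=P_Fg-\nabla\phi\cdot\nabla_vf$. By (4.2) and (4.4), $|P_Fg|\le CA\ell u^{-5}$.
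- *Poisson equation.* By (4.7) and $\mathcal G=w^6+O(1/N)$, the residual is at most $CAu^d/N$. It is supported in a set of measure at most $CT_0\ell^d$.
- *Reflection.* Since $w$ is radial in $\xi$, we have $|b|\le CA/N=CA\ell u^{-3}$.
- *Field.* By (4.6), $\int_\Omega|\nabla\phi|^2+\int_{\partial\Omega}|\nabla\phi|^2\le Cu^4\ell^{d-3}$, and $\phi=0$ for $t\le T-T_0$. This controls the Neumann residual and the term $\nabla\phi\cdot\nabla_vf$.

Using $\ell\le u^4$, we obtain
$$Loss\le CT_0\big(A^2\ell^{d+1}u^{d-6}+u^4\ell^{d-3}\big).\tag{4.9}$$

For $s\ge2$ we have $w=1$ on a fixed neighbourhood of $(y,\xi)=(0,0)$. There $\mathcal G\ge\frac12$ once $u$ is small. Hence, for $s\ge2$,
$$\|g(t)\|_p\ge cA(\ell u)^{d/p},\qquad\Big\|\int_Vg(t)\,dv\Big\|_p\ge cAu^d\ell^{d/p}.\tag{4.10}$$

*The case $d=2$.* Let $u\to0$, put $\eta=1/\log(1/u)$, and choose
$$T_0=2u^2,\qquad\ell=u^6\eta^{-2},\qquad A=\eta^4u^{-8}.$$
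Then $\kappa=u^4$ and $Loss\le C\eta^2\to0$. On the other hand,
$$\|g(T)\|_p\ge c\,\eta^{4-4/p}u^{14/p-8}\to\infty\qquad\text{for }p>7/4 .$$

*The case $d=3$.* Let $\ell\to0$ and choose
$$T_0=T,\qquad u=1/\log(1/\ell),\qquad A=u^4\ell^{-2}.$$
Then $\kappa=u^5$ and $Loss\le Cu^4\to0$. For $t\ge2u^2$, both norms in (4.10) are at least $cu^7\ell^{3/p-2}$. This tends to infinity for $p>3/2$, and Theorem 4.1 is proved. ∎

## 5. Part III. On divergence under an exact Neumann condition

The charge behind the wall relies on the weakness of the $L^2$ Neumann penalty. In three dimensions, removing that weakness still does not restore $L^2$ convergence.

**Theorem 5.1.** *Under the standing assumption, there is a sequence of admissible pairs with $\tilde f\ge0$, $\partial_n\tilde\Phi=0$ and $\delta\to0$ such that $\sup_t\|g_j(t)\|_{L^p}\to\infty$ for every $p>p_d^0$. For $d=3$ the initial data are exact and the divergence occurs at $t=T$.*

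*Proof.* For $d=1,2$ use Section 4.1. Let $d=3$.

For $x$ near $0$, let $z_3(x)$ be the signed distance to $\partial\Omega$, positive inside. Let $z_1(x),z_2(x)$ be the first two coordinates of the nearest boundary point. Then $Dz=\mathrm{Id}+O(|x|)$, and $\partial_nz=-e_3$ on the wall.

Use (4.1) with $y=z(x)/\ell$ and $\xi=v/u$. Write $y=(y',y_3)$ and $\xi=(\xi',\xi_3)$, and take
$$\Psi=\tfrac12|y|^2\omega(y/6),\qquad w=\alpha(s)\,\chi_1(y_3^2+\xi_3^2)\,\chi_1(|y'|^2+|\xi'|^2),$$
where $0\ne\chi_1\in C_c^\infty((1,2))$. Since $\Psi$ is even in $y_3$, we have $\partial_n\phi=0$. On the support of $w$ we have $\mathcal X=\xi\cdot\nabla_y-y\cdot\nabla_\xi$, so $\mathcal Xw=0$.

Define $\sigma$ by (4.8), where now $Y_r$ is this harmonic oscillator flow and $\vartheta\in(-\pi,\pi)$ is the polar angle of $(y_3,\xi_3)$. The angle is smooth on $\{y_3^2+\xi_3^2>\frac12,\ y_3>-\frac12\}$, and it decreases at unit rate along the flow. Thus (4.3), (4.4) and the bounds on $\sigma$ hold as before.

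Three estimates change.

- Since $Dz=\mathrm{Id}+O(\ell)$ on the support, (4.2) gains a term $O(Au^{-2}N\ell)=O(Au)$.
- We have $R\xi=(\xi',-\xi_3)+O(\ell)$, and $w$ is even in $\xi_3$. Since $\ell\le1/N$, we still have $|b|\le CA/N$.
- The Poisson residual is bounded by $|\Delta\phi|+\int_Vg\,dv\le C(u^2\ell^{-2}+Au^3)$, on a set of measure at most $CT_0\ell^3$.

Consequently $\epsilon=0$ and
$$Loss\le CT_0\big(A^2\ell^4u^{-3}+A^2\ell^3u^5+u^4\ell^{-1}\big),\qquad\|g(T)\|_p\ge cA(\ell u)^{3/p}.$$
Let $u\to0$ with $\eta=1/\log(1/u)$, $T_0=2u^2$, $\ell=u^6\eta^{-2}$ and $A=\eta^5u^{-23/2}$. Then $Loss\le C\eta^2\to0$, while
$$\|g(T)\|_p\ge c\,\eta^{5-6/p}u^{21/p-23/2}\to\infty\qquad\text{for }p>42/23 .\qquad∎$$

## 6. Conclusion

For a given classical solution, truncated velocities and $d\le3$, we have determined the Lebesgue norms in which the loss of [1] certifies convergence. It certifies $L^2$ convergence only on an interval. At each fixed Knudsen number it certifies $L^1$ convergence in all three dimensions, and $L^1$ is the norm in which the diffusion limit of the distribution is stated in [1]. Imposing the reflection law exactly restores the $L^2$ estimate. Imposing only the Neumann condition exactly restores it for $d=2$, but not for $d=3$.

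These results concern the integral loss and networks of unrestricted width. They do not say whether a particular optimizer reaches the divergent networks.
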